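\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Sharp Schatten-$q$ Low-rank Perturbation Bound
via Splitting the Spectrum of the Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

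\begin{document}
\maketitle

\begin{abstract}
Luo, Han and Zhang bounded the Schatten-$q$ error of the truncated singular
value decomposition of a perturbed rank-$r$ matrix in terms of the $r$ largest
singular values of the perturbation. We prove their theorem in a few lines from
the min-max principle and the triangle inequality. The idea is to estimate the
$r$ largest singular values of the error separately from the others. The proof
gives the optimal constant $(2^q+1)^{1/q}$ for every $q\geq 1$, and so also
closes the gap that they left open for $2<q<\infty$. Their projection error
bound and their $\sin\Theta$ bound follow as corollaries.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\B=\A+\Z\in\bbR^{m\times n}$, where the signal $\A$ has rank at most $r$,
$1\leq r\leq\min\{m,n\}$, and the perturbation $\Z$ is arbitrary. Fix a singular
value decomposition (SVD) of $\B$ and separate its $r$ leading components:
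\[
\B=\widehat\U\widehat\bSigma_1\widehat\V^\top
+\widehat\U_\perp\widehat\bSigma_2\widehat\V_\perp^\top,
\qquad
\widehat\A:=\widehat\U\widehat\bSigma_1\widehat\V^\top .
\]
Ties between singular values may be broken in any way. Classical results of Weyl
\cite{Wey12} and Mirsky \cite{Mir60} control the effect of $\Z$ on the singular
values, and those of Davis and Kahan \cite{DK70} and Wedin \cite{Wed72} control
its effect on the singular subspaces. Our subject is the distance from the
truncated SVD $\widehat\A$ to $\A$, measured in the Schatten-$q$ norm.

The simplest estimate uses only that $\widehat\A$ is at least as close to $\B$
as $\A$ is:
\begin{equation}\label{eq:classical}
\|\widehat\A-\A\|_q\leq\|\Z\|_q+\|\B-\widehat\A\|_q\leq2\|\Z\|_q .
\end{equation}
It involves every singular value of $\Z$, although the error has rank at most
$2r$. Luo, Han and Zhang \cite[Theorem 1]{LHZ21} showed that only the best
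rank-$r$ approximation $\Z_{\max(r)}$ of $\Z$ is needed:
\begin{equation}\label{eq:LHZ}
\|\widehat\A-\A\|_q\leq C_q\|\Z_{\max(r)}\|_q,
\qquad
C_q=\begin{cases}
(2^q+1)^{1/q}, & 1\leq q\leq2,\\
\sqrt5, & 2\leq q<\infty,\\
2, & q=\infty.
\end{cases}
\end{equation}
They also showed that no constant below $(2^q+1)^{1/q}$ is possible, and left
the best constant for $2<q<\infty$ as an open problem. The quantity
$\|\Z_{\max(r)}\|_2$ had appeared earlier in the Frobenius norm bounds of
Achlioptas and McSherry \cite{AM07}. Lyu and Wang
\cite[Theorem 2.7 and Remark 2.8]{LW20} treat signals of arbitrary rank and
recover \eqref{eq:LHZ} for $q=2$ and $q=\infty$. For the whole range of $q$, the
only proof we know of is the original one.

We give a shorter proof, which yields the following stronger statement.

\begin{Theorem}\label{th:main}
Let $\B=\A+\Z$ with $\rank(\A)\leq r$, and let $\widehat\A$ be a rank-$r$
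truncated SVD of $\B$. For every $1\leq q\leq\infty$,
\begin{equation}\label{eq:main}
\|\widehat\A-\A\|_q\leq(2^q+1)^{1/q}\,\|\Z_{\max(r)}\|_q ,
\end{equation}
where the constant is read as $2$ when $q=\infty$.
\end{Theorem}

The constant in \eqref{eq:main} is the $\ell_q$ norm of the vector $(2,1)$. It
equals $C_q$ for $q\in[1,2]\cup\{\infty\}$ and is strictly less than $\sqrt5$
for $2<q<\infty$. Thus Theorem \ref{th:main} contains \eqref{eq:LHZ} and matches
the lower bound of \cite{LHZ21} for every $q$.

The proof in \cite{LHZ21} splits the error into its projections onto the spans
of $\widehat\U$ and $\widehat\U_\perp$. The second piece is bounded with three
lemmas on truncated Schatten norms, which rest on symmetric gauge functions,
duality, and the Eckart--Young--Mirsky theorem for unitarily invariant norms.
The pieces are then recombined with a fourth lemma, a norm inequality that
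changes form at $q=2$ and is proved for $q<2$ by pinching and a second duality
argument. We instead split the error along \emph{its own} SVD, after the $r$-th
term. The $q$-th powers of the two norms then add exactly, so no recombination
inequality is needed. The observation that makes this work is that the
$(r+i)$-th singular value of the error is at most the $i$-th singular value of
$\Z$.

Section \ref{sec:notation} states the two textbook facts that we use, and
Section \ref{sec:proof} contains the whole proof. Section \ref{sec:lower} checks
sharpness, Section \ref{sec:subspace} deduces the subspace bounds of
\cite{LHZ21}, and Section \ref{sec:discussion} records two extensions.

\subsection{Notation and Preliminaries}\label{sec:notation}

We mostly keep the notation of \cite{LHZ21}. The singular values of
$\X\in\bbR^{m\times n}$ are $\sigma_1(\X)\geq\sigma_2(\X)\geq\cdots$, with
$\sigma_i(\X)=0$ for $i>\min\{m,n\}$. The Schatten-$q$ norm $\|\X\|_q$ is the
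$\ell_q$ norm of this sequence. Given an SVD of $\X$, we write $\X_{\max(r)}$
for the sum of its first $r$ terms and put $\X_{-\max(r)}=\X-\X_{\max(r)}$. The
Euclidean length of a vector $\x$ is $|\x|$. All projections are orthogonal, and
$P_\U$ is the projection onto the column span of $\U$.

The first fact is the triangle inequality for $\|\cdot\|_q$, $1\leq q\leq\infty$
\cite[Section IV.2]{Bha97}. The second is the Courant--Fischer min-max principle
\cite[Section 3.1]{HJ91}: for every $i\geq1$,
\begin{equation}\label{eq:minmax}
\sigma_i(\X)=\min_{\codim S<i}\ \max_{\x\in S,\ |\x|\leq1}|\X\x| ,
\end{equation}
where $S$ ranges over subspaces of $\bbR^n$.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

We first state a bound for each half of the spectrum of the error and add the
two bounds. They are proved in Section \ref{sec:split}.

\begin{Theorem}[Leading and trailing parts of the error]\label{th:split}
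In the setting of Theorem \ref{th:main}, the error $\E=\widehat\A-\A$ satisfies
\[
\|\E_{\max(r)}\|_q\leq2\|\Z_{\max(r)}\|_q
\qquad\text{and}\qquad
\|\E_{-\max(r)}\|_q\leq\|\Z_{\max(r)}\|_q .
\]
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
For $q<\infty$, the definition of the norm and Theorem \ref{th:split} give
\[
\|\E\|_q^q=\|\E_{\max(r)}\|_q^q+\|\E_{-\max(r)}\|_q^q
\leq(2^q+1)\|\Z_{\max(r)}\|_q^q .
\]
For $q=\infty$, we have
$\|\E\|_\infty=\|\E_{\max(r)}\|_\infty\leq2\|\Z_{\max(r)}\|_\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{th:split}}\label{sec:split}

We use one classical lemma, a special case of Weyl's inequalities
\cite[Section 3.3]{HJ91}, and include its proof.

\begin{Lemma}\label{lm:weyl}
Let $\X,\M\in\bbR^{m\times n}$ with $\rank(\M)\leq k$, and let $P$ be a
projection on $\bbR^m$. Then $\sigma_{k+i}(P\X+\M)\leq\sigma_i(\X)$ for all
$i\geq1$. In particular, $\sigma_i(P\X)\leq\sigma_i(\X)$.
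\end{Lemma}

\begin{proof}
Let $S$ attain the minimum in \eqref{eq:minmax}. The subspace $S\cap\ker\M$ has
codimension less than $k+i$, and on it
$|(P\X+\M)\x|=|P\X\x|\leq|\X\x|\leq\sigma_i(\X)|\x|$. Now apply
\eqref{eq:minmax} to $P\X+\M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:split}]
\emph{Trailing part.} Since $\widehat\A=P_{\widehat\U}(\A+\Z)$, we have
\begin{equation}\label{eq:identity}
\E=P_{\widehat\U}\Z-P_{\widehat\U_\perp}\A .
\end{equation}
The last term has rank at most $r$, so Lemma \ref{lm:weyl} gives
\begin{equation}\label{eq:tail}
\sigma_{r+i}(\E)\leq\sigma_i(\Z),\qquad i\geq1 .
\end{equation}
The left side vanishes for $i>r$, because $\rank(\widehat\A-\A)\leq2r$. Hence
$\|\E_{-\max(r)}\|_q\leq\|\Z_{\max(r)}\|_q$.

\emph{Leading part.} Put $\R=\B-\widehat\A=\B_{-\max(r)}$, so that $\E=\Z-\R$.
Lemma \ref{lm:weyl} with $P=\I$ gives
\begin{equation}\label{eq:residual}
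\sigma_i(\R)=\sigma_{r+i}(\Z+\A)\leq\sigma_i(\Z),\qquad i\geq1 .
\end{equation}
Let $Q$ be the projection onto the span of the $r$ leading left singular vectors
of $\E$. Each of $Q\Z$ and $Q\R$ has rank at most $r$. By Lemma \ref{lm:weyl}
and \eqref{eq:residual}, each has $i$-th singular value at most $\sigma_i(\Z)$.
Therefore
\[
\|\E_{\max(r)}\|_q=\|Q\E\|_q\leq\|Q\Z\|_q+\|Q\R\|_q\leq2\|\Z_{\max(r)}\|_q .
\qedhere
\]
\end{proof}

Two remarks relate this argument to earlier work.

First, the identity \eqref{eq:identity} is taken from \cite{LHZ21}, and
\eqref{eq:residual} is the usual proof of the Eckart--Young--Mirsky theorem. The
bound on the leading part is the argument \eqref{eq:classical} restricted to $r$
directions. Luo, Han and Zhang use a truncated argument of the same kind to
bound the norm of $P_{\widehat\U_\perp}\A$. What we add is to apply it to $\E$
itself and to pair it with \eqref{eq:tail}, which needs only the rank of
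$P_{\widehat\U_\perp}\A$.

Second, the change of splitting is what improves the constant. In \cite{LHZ21}
the two terms of \eqref{eq:identity} are bounded by $\|\Z_{\max(r)}\|_q$ and
$2\|\Z_{\max(r)}\|_q$, and their column spaces are orthogonal. This information
alone cannot give a constant below $\sqrt5$. Indeed, the $2\times1$ matrices
$(1,0)^\top$ and $(0,2)^\top$ have norms $1$ and $2$, and their sum has norm
$\sqrt5$, for every $q$.

\section{Lower Bounds}\label{sec:lower}

The example of \cite[Theorem 3]{LHZ21} shows that all the constants above are
optimal when $\min\{m,n\}\geq2r$. We recall it. For $0<\eta<1$, take
\[
\A=\diag(2\I_r,\ \mathbf{0}_{r\times r}),\qquad
\Z=\diag(-(1+\eta)\I_r,\ \I_r),
\]
padded with zeros to size $m\times n$. Then $\B=\diag((1-\eta)\I_r,\I_r)$.
Truncation keeps the second block, so $\E=\diag(-2\I_r,\I_r)$. Thus
$\|\Z_{\max(r)}\|_q=(1+\eta)r^{1/q}$, while
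\[
\|\E_{\max(r)}\|_q=2r^{1/q},\qquad
\|\E_{-\max(r)}\|_q=r^{1/q},\qquad
\|\E\|_q=(2^q+1)^{1/q}r^{1/q}.
\]
Letting $\eta\to0$ shows that both bounds in Theorem \ref{th:split} are sharp.
Together with Theorem \ref{th:main}, it also answers the question raised in
\cite[Section 3]{LHZ21}.

\begin{Corollary}
If $\min\{m,n\}\geq2r$, then for every $1\leq q\leq\infty$ the smallest constant
$C$ such that $\|\widehat\A-\A\|_q\leq C\|\Z_{\max(r)}\|_q$ for all $\A$ of rank
$r$ and all $\Z$ is $(2^q+1)^{1/q}$.
\end{Corollary}

\section{Subspace Perturbation Bounds}\label{sec:subspace}

The projection error bound is the main tool in \cite{LHZ21}. Here it is a
consequence of Theorem \ref{th:split}. When $\rank(\A)=r$, let
$\A=\U\bSigma_1\V^\top$ be a compact SVD, and let $\sin\Theta(\widehat\U,\U)$ be
the diagonal matrix of the sines of the principal angles between the spans of
$\widehat\U$ and $\U$. These sines are the singular values of
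$P_{\widehat\U_\perp}\U$.

\begin{Corollary}[{\cite[Theorems 2 and 5]{LHZ21}}]
In the setting of Theorem \ref{th:main}, both $\|P_{\widehat\U_\perp}\A\|_q$ and
$\|\A P_{\widehat\V_\perp}\|_q$ are at most $2\|\Z_{\max(r)}\|_q$. If
$\rank(\A)=r$, then both $\|\sin\Theta(\widehat\U,\U)\|_q$ and
$\|\sin\Theta(\widehat\V,\V)\|_q$ are at most
$2\|\Z_{\max(r)}\|_q/\sigma_r(\A)$.
\end{Corollary}

\begin{proof}
The matrix $P_{\widehat\U_\perp}\A=-P_{\widehat\U_\perp}\E$ has rank at most
$r$. By Lemma \ref{lm:weyl} and Theorem \ref{th:split},
\[
\|P_{\widehat\U_\perp}\A\|_q\leq\|\E_{\max(r)}\|_q\leq2\|\Z_{\max(r)}\|_q .
\]
We pass to the angles as in \cite{LHZ21}. We have
$P_{\widehat\U_\perp}\U=(P_{\widehat\U_\perp}\A)\V\bSigma_1^{-1}$, and
$\V\bSigma_1^{-1}$ has spectral norm $1/\sigma_r(\A)$. Hence
$\|P_{\widehat\U_\perp}\U\|_q\leq\|P_{\widehat\U_\perp}\A\|_q/\sigma_r(\A)$.
Transposing all matrices gives the statements about $\widehat\V$.
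\end{proof}

\section{Discussions}\label{sec:discussion}

The proof explains the form of the optimal constant: the $r$ leading singular
values of the error contribute $2^q$, and the next $r$ contribute $1$. It also
gives two extensions.

The first is to complex matrices, a case raised in \cite[Section 6]{LHZ21}. Both
facts in Section \ref{sec:notation} hold over $\mathbb{C}$, so all our proofs
apply with conjugate transposes in place of transposes.

The second is to all unitarily invariant norms. In the argument for the leading
part, take $q=1$ and let $Q$ project onto only $k\leq r$ leading left singular
vectors of $\E$. This gives
$\sum_{i\leq k}\sigma_i(\E)\leq2\sum_{i\leq k}\sigma_i(\Z)$. With
\eqref{eq:tail}, it follows that each partial sum of
$(\sigma_1(\E),\ldots,\sigma_{2r}(\E))$ is at most the corresponding partial sum
of
\[
\mathbf{w}=\big(2\sigma_1(\Z),\ldots,2\sigma_r(\Z),\
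\sigma_1(\Z),\ldots,\sigma_r(\Z)\big).
\]
Sorting $\mathbf{w}$ in decreasing order can only increase its partial sums, so
the first vector is weakly majorized by $\mathbf{w}$. By Ky Fan's dominance
theorem, symmetric gauge functions are monotone under weak majorization of
nonnegative vectors \cite[Chapter IV]{Bha97}. Hence
$\Phi(\sigma_1(\E),\ldots,\sigma_{2r}(\E))\leq\Phi(\mathbf{w})$ for every
symmetric gauge function $\Phi$ on $\bbR^{2r}$. Theorem \ref{th:main} is the
case in which $\Phi$ is the $\ell_q$ norm.

\end{document}
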